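# Switching Points and Polynomial Rates in Constrained Hardy Space Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ minimize $\|f-\phi\|_{L^\infty(K)}$ among the functions in $H^\infty(\mathbb D)$ with $|f|\le g$. Here $K$ is a closed subset of the circle of positive measure, $g>0$, $|\phi|\le g$ on $K$, and the minimum $\tau$ is positive. Schneck showed that almost everywhere on $K$ one of the inequalities $|f-\phi|\le\tau$ and $|f|\le g$ is an equality. We ask which one, and how often this changes. For $C^2$ data that are real-analytic near $K$, the sign of a real-analytic function decides. If $g$ is constant and $\phi$ is rational of degree $N$, there are at most $2N-2$ changes, and this is sharp. We then separate off the singularities of $f$ and use this to show that restriction to polynomials of degree $n$ raises the minimum by $O(\operatorname{meas}(K_{1/n}\setminus K)+n^{-2})$, where $K_\delta$ is the $\delta$-neighborhood of $K$. If $K$ is not the whole circle and $|\phi|+\tau<g$ on $\partial K$, the first term is the exact order.

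## 1 Introduction

Let $\mathbb D$ be the unit disk and let $K\subset\partial\mathbb D$ be closed and of positive measure. Schneck [13] studied the problem

$$\begin{array}{ll}\text{minimize}&\|f-\phi\|_{L^\infty(K)}\\ \text{subject to}&f\in H^\infty(\mathbb D),\quad |f|\le g\ \text{ on }\partial\mathbb D,\end{array}\tag{OPT}$$

where $g>0$, and $|\phi|\le g$ on $K$. It describes a causal filter of limited gain whose response is prescribed on the band $K$. We assume throughout that *$\phi,g\in C^2(\partial\mathbb D)$ are real-analytic on an open set $U\subset\partial\mathbb D$ containing $K$, and that the minimum $\tau$ is positive.* Nothing more is required of $K$.

By [13, Theorem 2], the solution $f$ is unique and $|f|=g$ a.e. off $K$. At almost every point of $K$, the *error constraint* $|f-\phi|\le\tau$ or the *gain constraint* $|f|\le g$ is active. This leaves open how $K$ is divided between the two. The parts could a priori be arbitrary measurable sets, even for rational data. Our question is what this division looks like. Its answer also controls the rate at which polynomials approach the minimum.

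Without the gain constraint and with $K=\partial\mathbb D$, (OPT) is the Nehari problem. There, real-analytic data have a solution that continues analytically across the circle, so the polynomial minima converge geometrically. See [3, 6, 11] for this theory and [7] for the corresponding boundary value problem with one target circle. Baratchart, Leblond and Partington [1] impose one disk on $K$ and another off $K$, so that the constraints never compete at a point.

Competing constraints appear in control theory as multidisk problems, for which there are optimality conditions and numerical methods [5, 12]. Helton and Vityaev [9] show, under nondegeneracy assumptions, that all constraints are active everywhere if there are at least as many unknown functions as constraints. In (OPT) we have two constraints and one function.

Convergence of the polynomial minima was proved in [13, Corollary 16] when $K$ is a finite union of arcs. Discretizations are treated in [14], and convergence for an $L^2$ criterion on finitely many arcs in [2]. We know of no earlier bound on the number of changes of the active constraint in (OPT), and of no earlier convergence rate.

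In Section 2 we construct a real-analytic function whose sign selects the active constraint, and count its zeros for rational data (Theorem 1). In Section 3 we show that, apart from arcs on which both constraints are active throughout, $f$ is an explicit Möbius transform of a function that is analytic across $K$ (Theorem 4). In Section 4 we deduce upper and lower bounds for the polynomial minima for every closed $K$ (Theorem 7). Section 5 records what remains open.

## 2 The Switching Function

We call a point of the interior $K^\circ$ a *switching point* if only the error constraint is active a.e. on an arc to one side of it, and only the gain constraint a.e. on an arc to the other side. Real-analytic functions on $U$, including $\bar\phi$, are identified with their analytic continuations to a complex neighborhood of $U$.

**Theorem 1.** *There is a real-analytic function $Q:U\to\mathbb R$, not identically zero, such that at almost every point of $K$*

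- *only the error constraint is active if $Q>0$,*
- *only the gain constraint is active if $Q<0$,*
- *both are active if $Q=0$.*

*Thus finitely many points cut the circle into arcs on each of which the set of active constraints is the same a.e. in $K$.*

*If $\phi$ is rational of degree $N$ and $g^2$ is a quotient of positive trigonometric polynomials of degree at most $M$, then, with $U=\partial\mathbb D$, the function $Q$ has at most $2(N+M-1)$ zeros, counted with multiplicity. In particular, there are at most that many switching points.*

*Proof.* Suppressing the dependence on $\zeta\in\partial\mathbb D$, put

$$\Gamma_0(w)=|w|^2-g^2,\qquad \Gamma_1(w)=|w-\phi|^2-\tau^2,$$

$$b=g^2+|\phi|^2-\tau^2,\qquad s=g^2+\tau^2-|\phi|^2 .$$

Let $S(\zeta)=\{\Gamma_0\le0,\ \Gamma_1\le0\}$ on $K$ and $S(\zeta)=\{\Gamma_0\le0\}$ off $K$. These convex sets have interior points.

The separation argument in the proof of [13, Theorem 2], which goes back to [8], provides a nonzero $l\in H^1_0(\mathbb D)$ with $\operatorname{Re}\int lv\,d\theta\le0$ for every measurable selection $v$ of $S$ (formula (4) there). We have $\int lf\,d\theta=0$. Changing $f$ on a measurable set to a constant from a countable dense subset of $\mathbb C$, we find that a.e.

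$$\operatorname{Re}\,l(\zeta)(w-f(\zeta))\le0\qquad\text{for all }w\in S(\zeta).\tag{1}$$

Hence $\bar l=\lambda_0f+\lambda_1(f-\phi)$ with $\lambda_j\ge0$, where the multiplier of an inactive or absent constraint is zero. Recall that $l\ne0$ a.e. Let $E=\{\zeta\in K:|f|<g\}$. Then

$$l(f-\phi)=\tau|l|\ \text{ on }E,\qquad lf=g|l|\ \text{ off }E,\tag{2}$$

except on a null set and at the points of $K$ where both constraints are active.

The main observation is that $\bar w$ cancels in the combination

$$X(w)=w\,\Gamma_1(w)-(w-\phi)\,\Gamma_0(w)=-\bar\phi w^2+bw-g^2\phi .\tag{3}$$

Define $Q=l\,X(f)$. Where both constraints are active, $X(f)=0$. Elsewhere we can use (2). In all cases,

$$Q=|l|\,\bigl(g\,\Gamma_1(f)-\tau\,\Gamma_0(f)\bigr)\qquad\text{a.e. on }\partial\mathbb D.\tag{4}$$

So $Q$ is real and has the asserted signs. On the other hand, $Q=-\bar\phi\,lf^2+b\,lf-g^2\phi\,l$ is a combination of $H^1$ functions with coefficients analytic near $U$. It attains its real boundary values in $L^1_{\rm loc}(U)$, and by reflection it continues analytically across $U$.

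Suppose that $Q\le0$ a.e. on $K$. Where both constraints are active we have $2\operatorname{Re}f\overline{(f-\phi)}=s>0$, and hence $\operatorname{Re}(lf)=\lambda_0g^2+\lambda_1s/2>0$. At almost all other points $lf=g|l|>0$. This contradicts $\int lf\,d\theta=0$. Therefore $Q$ is positive somewhere.

Finally, let $\phi=u/v$ in lowest terms and $g^2=P_1/P_2$. The coefficients of $P_2|v|^2X$ are trigonometric polynomials of degree at most $N+M$. Since $l,lf,lf^2\in H^1_0$, the Fourier coefficients of $P_2|v|^2Q$ with index $\le-(N+M)$ vanish. This function is real, so it is a nonzero trigonometric polynomial of degree at most $N+M-1$. □

**Remark 2.** Reflecting the product of the primal and dual extremal functions is the classical method for one constraint [11]. With two constraints, neither $lf$ nor $l(f-\phi)$ need be real. The product $lX(f)$ is real because the holomorphic vector field $iX$ is tangent to both circles.

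The bound is attained for constant $g$ and every $N\ge2$.

**Example 3.** Let $K=\partial\mathbb D$, $g=1$, $j=N-1$, $0<\gamma<1$, and

$$\phi(z)=\frac{z^j+\gamma}{z(1+\gamma z^j)}=\frac\gamma z+f_0(z),\qquad f_0(z)=\frac{(1-\gamma^2)z^{j-1}}{1+\gamma z^j}.$$

Then $|\phi|=1$ and $\tau>0$. If $Q\ge0$ everywhere, (2) gives $\tau\int|l|=\int l(f_0-\phi)\le\gamma\int|l|$. The function $z(f-\phi)\in H^\infty$ is then bounded by $\gamma$ and equals $-\gamma$ at $0$, so $f=f_0$. This is impossible, since $\|f_0\|_\infty=1+\gamma$.

Thus $Q$ takes both signs. By uniqueness, $|f|$ is invariant under rotation by $2\pi/j$. So there are exactly $2N-2$ switching points, and all are simple zeros of $Q$.

## 3 Representation of the Solution

Call a component of $U$ *degenerate* if $Q\equiv0$ on it. By (4), this means that $|f|=g$ and $|f-\phi|=\tau$ a.e. on it. There are no such components for rational data. Since $s>0$ on $K$, we may shrink $U$ so that $s>0$ on $U$. Let $U_1$ be the union of the nondegenerate components. On $U$ define

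$$A=\begin{pmatrix}b/2&-g^2\phi\\ \bar\phi&-b/2\end{pmatrix},\qquad \Delta=b^2-4g^2|\phi|^2=s^2-4g^2\tau^2,\qquad \kappa=\int_0^1\frac{s\,dt}{s^2-\Delta t^2}.$$

The function $\kappa$ is positive and real-analytic, and $\tanh(\kappa\sqrt\Delta)=\sqrt\Delta/s$. Where $\Delta<0$, the two circles cross at the angle

$$\alpha=\kappa\sqrt{-\Delta}=\arccos\frac{s}{2g\tau}<\frac\pi2 .\tag{5}$$

A dot denotes the action of a matrix as a Möbius transformation. Thus $w\mapsto e^{tA}\cdot w$ is the flow of $X$. For a bounded real function $\rho$ we write

$$h_\rho(z)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{i\theta}+z}{e^{i\theta}-z}\,\rho(e^{i\theta})\,d\theta,\qquad h=h_{\kappa1_E}.$$

**Theorem 4.** *There is a function $F$, analytic in a complex neighborhood of $U_1$ and with $|F|=g$ on $U_1$, such that*

$$f(z)=e^{-h(z)A(z)}\cdot F(z)$$

*for $z\in\mathbb D$ near $U_1$. The real-analytic function $\sigma=|F-\phi|^2-\tau^2$ has the same sign as $Q$ a.e. In particular, $E=K\cap\{\sigma>0\}$ up to a null set.*

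Unlike $Q$, the function $\sigma$ does not depend on the choice of $l$. We put $\sigma=0$ on the degenerate components. Notice that $\sigma>0$ wherever $|\phi|+\tau<g$.

The proof removes a matrix jump by an exponential, as in the commutative factorization of Khrapkov [10] and Daniele [4]. Since $K$ is arbitrary, we need a form of Zygmund's inequality (cf. [6, Chapter III]) to control that exponential.

**Lemma 5.** *Let $v$ be analytic on $\mathbb D$ with $0\le\operatorname{Re}v\le\kappa_0$, let $0<\nu\kappa_0<\pi$, and let $z\in\mathbb D$. Then $\cosh(\nu\operatorname{Im}(v-v(z)))$ has a harmonic majorant whose value at $z$ is at most*

$$1+\frac{\nu\operatorname{Re}v(z)}{\cos(\nu\kappa_0/2)} .$$

*Proof.* We may assume that $v(z)$ is real. Take $\operatorname{Re}\cos(\nu(v-\kappa_0/2))/\cos(\nu\kappa_0/2)$. □

From now on, $V\subset U_1$ is a fixed compact neighborhood of $K\cap U_1$ with finitely many components. By (5) there is $0<\eta<1/5$ such that $\mu=|\operatorname{Im}\sqrt\Delta|+2\eta$ satisfies

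$$2\mu(1+2\eta)\kappa\le\pi-\eta\quad\text{on }V.$$

Call $\rho$ *admissible* if $0\le\rho\le(1+\eta)\kappa$ on $V$ and $\rho=0$ off $V$. In particular, $\kappa1_E$ is admissible. Positive constants $c,C$ will be independent of admissible $\rho$ and of $a\in V$.

Since $A^2=\Delta/4$,

$$e^{2tA}=\cosh(t\sqrt\Delta)+\Lambda(t)A,\qquad \Lambda(t)=\frac{2\sinh(t\sqrt\Delta)}{\sqrt\Delta}.\tag{6}$$

On $V$ we have $\Lambda(\kappa)=1/(g\tau)$, and $c\le\Lambda(t)/t\le C$ for real $0<|t|\le3\kappa/2$.

Fix a small $r_1>0$. By (6), continuity and Cauchy's estimate, for $|z'-a|\le r_1$ and $\operatorname{Re}u$ in a fixed bounded interval,

$$\|e^{uA(z')}\|+\|\partial_{z'}e^{uA(z')}\|\le Ce^{\mu(a)|\operatorname{Im}u|/2}.\tag{7}$$

For $|z-a|\le r_1$ we have $h_\rho(z)=v(z)+O(1)$, where $v$ is the part of the integral over $|e^{i\theta}-a|\le2r_1$. If $r_1$ is small, then $0\le\operatorname{Re}v\le(1+2\eta)\kappa(a)$, so Lemma 5 applies to $v$ with $\nu=2\mu(a)$. Using it at the origin, we see that $\|e^{\pm h_\rho A}\|^4$ has bounded integral means near $a$. Harnack's inequality gives in addition

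$$e^{\mu(a)|\operatorname{Im}h_\rho(z)|/2}\le C(1-|z|)^{-1/4},\qquad z\in\mathbb D,\ |z-a|\le r_1.\tag{8}$$

*Proof of Theorem 4.* Let $J=\operatorname{diag}(1/g,-g)$. On $U$ the matrix $JA$ is Hermitian, and (6) gives

$$Je^{2\kappa A}=\frac1{g\tau}\Bigl(\frac s2J+JA\Bigr)=\frac1\tau\begin{pmatrix}1&-\phi\\-\bar\phi&|\phi|^2-\tau^2\end{pmatrix}.$$

The Hermitian forms $q_t(x)=x^*Je^{2tA}x$, $t\in\mathbb R$, therefore satisfy

$$q_t(e^{uA}x)=q_{t+\operatorname{Re}u}(x),\qquad q_0(x)=\frac{|x_2|^2}{g}\Gamma_0\Bigl(\frac{x_1}{x_2}\Bigr),\qquad q_\kappa(x)=\frac{|x_2|^2}{\tau}\Gamma_1\Bigl(\frac{x_1}{x_2}\Bigr).\tag{9}$$

Factor $l=BG^2$ with $B$ inner and $G\in H^2$ outer. Put $\xi=G\,(f,1)^T$ and $\xi^\perp=G\,(1,-f)^T$. Almost everywhere on $U_1$, (2) says that $G(f-\phi)=\tau\overline{BG}$ on $E$ and $Gf=g\overline{BG}$ off $E$. Substituting, we get in both cases

$$Je^{2\kappa1_EA}\xi=\overline{B\xi^\perp}.\tag{10}$$

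Because $h+\bar h=2\kappa1_E$, this can be written as

$$e^{hA}\xi=e^{-\bar hA}J^{-1}\overline{B\xi^\perp}.$$

Near $U_1$, the left side is the boundary value of a function analytic inside the circle, and the right side is that of a function analytic outside. The exponentials are locally bounded in $L^4$ and converge a.e., so they converge in $L^2_{\rm loc}$. Both sides thus attain their boundary values in $L^1_{\rm loc}$. By Morera's theorem, $\Phi=e^{hA}\xi$ continues analytically across $U_1$. Multiplying the identity by $B$ shows the same for $B\Phi$, and hence for the inner function $B$.

From (9) and (10) we obtain on $U_1$

$$q_0(\Phi)=\overline{B\,\xi^T\xi^\perp}=0,\qquad \Phi^*JA\Phi=\overline{B\,(A\xi)^T\xi^\perp}=\overline{lX(f)}=Q .$$

By (6), therefore,

$$q_t(\Phi)=\Lambda(t)\,Q\qquad(t\in\mathbb R).\tag{11}$$

Let $F=\Phi_1/\Phi_2$. The case $t=0$ gives $|F|=g$, so $F$ has no poles on $U_1$. The case $t=\kappa$ gives $Q=g|\Phi_2|^2\sigma$. □

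*From now on we choose $l$ so that $\Phi$ has no zeros on $V$.* This is possible for the following reason. If $\Phi(a)=0$, then $\xi/(1-\bar az)=e^{-hA}\Phi/(1-\bar az)$ is square integrable near $a$, so the outer function $G/(1-\bar az)$ belongs to $H^2$. Hence

$$\frac{l}{|z-a|^2}=\frac{-\bar az\,l}{(1-\bar az)^2}\in H^1_0$$

also satisfies (1). Using it in place of $l$ divides $\Phi$ by $1-\bar az$, and finitely many such steps suffice. With this choice $Q$ is $\sigma$ times a positive function on $V$.

**Corollary 6.** *The solution continues analytically across every point of $K^\circ\cap U_1$ that is not a switching point. Let $a$ be a switching point with $\Delta(a)<0$, and let $k$ be the order of the zero of $\sigma$ at $a$. Then*

$$f(z)=w_1(z)+(\gamma+o(1))(1-\bar az)^\beta\qquad(z\to a,\ z\in\mathbb D),$$

*where $w_1$ is a simple root of $X$, analytic near $a$, $\gamma\ne0$, and $\beta$ is one of the numbers $k\pm\alpha(a)/\pi$.*

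*Proof.* At a point of the first kind, $\kappa1_E$ locally agrees a.e. with a real-analytic function. So $h$ continues analytically, and with it the bounded function $f$.

At $a$ we have $h=\pm\frac i\pi\kappa(z)\log(1-\bar az)$ plus an analytic function, because the difference has real-analytic real part on the circle. Since $\Delta(a)<0$, the polynomial $X$ has two distinct analytic roots $w_1,w_2$. By (3), $X(F)=F\sigma$, so we may number them so that $F-w_1$ has a zero of order $k$. Integrating the flow of $X$ gives

$$\frac{f-w_1}{f-w_2}=\frac{F-w_1}{F-w_2}\,e^{\pm h\sqrt\Delta}.$$

The right side is $(1-\bar az)^{k\pm\alpha(z)/\pi}$ times a nonvanishing analytic function. □

## 4 Approximation by Polynomials

Let

$$\tau_n=\min\Bigl\{\max_K|p-\phi|:\ p\text{ a polynomial},\ \deg p\le n,\ |p|\le g\text{ on }\partial\mathbb D\Bigr\}.$$

The maximum equals the $L^\infty(K)$ norm if every open arc that meets $K$ does so in positive measure. Distances on the circle are measured in arc length, $K_\delta=\{\operatorname{dist}(\cdot,K)\le\delta\}$, and $I(a,t)$ is the arc with center $a$ and radius $t$. For $\vartheta\ge0$ and small $\delta$ put

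$$\omega_\vartheta(\delta)=\operatorname{meas}\{\zeta\in K_\delta\setminus K:\ \sigma(\zeta)>\vartheta\}.$$

**Theorem 7.** *The following bounds hold for all large $n$, with positive constants independent of $n$.*

(a) *$\tau_n-\tau\le C(\omega_0(1/n)+n^{-2})$.*

(b) *For each fixed $\vartheta>0$, $\ \tau_n-\tau\ge c\,\omega_\vartheta(1/n)$.*

(c) *If there is a switching point at which $\Delta<0$ and $\sigma$ has a zero of order $k$, then $\tau_n-\tau\ge c\,n^{-k-1}$.*

The plan of the proof is as follows.

- For (a), we replace $\kappa1_E$ in Theorem 4 by a slightly larger density. This widens the band and leaves a margin in the error constraint, which absorbs the error of smoothing. Making room at the ends of the band is also the idea in [13, Section 4] and [2], where it is done by other means.
- The margin becomes small when $f$ is near a corner of $S(\zeta)$. Lemma 8 shows that the margin and the smoothing error are governed by the same doubling weight.
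- For (b) and (c), a nearly optimal polynomial has to follow $f$ closely. Bernstein-type estimates, such as Lemma 9, prevent this at the scale $1/n$.

We first note a property of $\omega_\vartheta$. The set $V\cap\{\sigma>\vartheta\}$ has finitely many components. So all but finitely many gaps of $K$ contribute either $0$ or $\min(\text{length},2\delta)$ to $\omega_\vartheta(\delta)$, and the remaining ones contribute linearly for small $\delta$. Thus *$\omega_\vartheta$ is concave near $0$, and there either $\omega_\vartheta=0$ or $\omega_\vartheta(\delta)\ge c\delta$.*

**Lemma 8.** *For admissible $\rho$ let $\xi_\rho=e^{-h_\rho A}\Phi$ and $W=|Q|/|\xi_\rho|^2$. There is $t_0>0$, independent of $\rho$, such that for $a\in V$, $0<t\le t_0$, $z=(1-t)a$ and almost all $\zeta\in I(a,t)$,*

$$|e^{-h_\rho(z)A(\zeta)}\Phi(\zeta)-\xi_\rho(z)|\le Ct^{3/4},\qquad ct^{1/4}\le|\xi_\rho(z)|\le Ct^{-1/4},\tag{12}$$

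$$\bigl(|\xi_\rho(\zeta)|/|\xi_\rho(z)|\bigr)^{\pm4}\le C\exp\bigl(2\mu(a)|\operatorname{Im}(h_\rho(\zeta)-h_\rho(z))|\bigr),\tag{13}$$

$$\int_{I(a,t)}W\le C\int_{I(a,t/2)}W.\tag{14}$$

*In fact, (12) holds for every $\zeta\in I(a,t)$, and (13) holds whenever $h_\rho$ has a finite radial limit at $\zeta$.*

*Proof.* The bounds (12) follow from (7), (8) and $\Phi\ne0$ on $V$. For small $t$ they show that $e^{-h_\rho(z)A(\zeta)}\Phi(\zeta)$ and $\xi_\rho(z)$ have comparable norms. The matrix $e^{-(h_\rho(\zeta)-h_\rho(z))A(\zeta)}$ maps the first vector to $\xi_\rho(\zeta)$, so (7) gives (13).

Write $I=I(a,t)$ and $I'=I(a,t/2)$. The Poisson kernel for $z$ is at least $c/t$ on $I$. By Lemma 5, applied at $z$ to the local part $v$ of $h_\rho$, the right side of (13) has bounded average over $I$. Therefore $\int_I|\xi_\rho|^2\int_I|\xi_\rho|^{-2}\le Ct^2$.

Since $Q$ has finitely many zeros near $V$, each of finite order, we have $\int_{I'}|Q|^{1/2}\ge ct\max_I|Q|^{1/2}$. The Cauchy–Schwarz inequality now yields

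$$\int_{I'}W\ge\frac{\bigl(\int_{I'}|Q|^{1/2}\bigr)^2}{\int_I|\xi_\rho|^2}\ge c\max_I|Q|\int_I|\xi_\rho|^{-2}\ge c\int_IW.\qquad\square$$

*Proof of Theorem 7(a).* By (14) there is an integer $m\ge1$, independent of $\rho$, with

$$\int_{I(a,t)}W\le C(nt)^m\int_{I(a,1/n)}W,\qquad 1/n\le t\le t_0.\tag{15}$$

Let $\mathcal J_n$ be a Jackson kernel of high enough order. It is an even nonnegative trigonometric polynomial of degree at most $n$ and mean $1$, with

$$\mathcal J_n(\theta)\le Cn(1+n|\theta|)^{-m-3},\qquad \mathcal J_n(\theta)\ge cn\quad\text{for }|\theta|\le1/n.$$

*Step 1: Smoothing.* Suppose that $\tilde f\in H^\infty$ satisfies

$$|\tilde f|\le g+\varepsilon\ \text{ on }\partial\mathbb D,\qquad \mathcal J_n*\Gamma_1(\tilde f)\le\varepsilon\ \text{ on }K.\tag{16}$$

Convolution with $\mathcal J_n$ changes $g$ and $\phi$ by $O(n^{-2})$, and $|w-\phi|\le\tau+\Gamma_1(w)/(2\tau)$. So $p=\mathcal J_n*\tilde f$ violates both constraints by at most $C(\varepsilon+n^{-2})$. Rescaling $p$ gives $\tau_n-\tau\le C(\varepsilon+n^{-2})$.

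If $\omega_0$ vanishes near $0$, then (4) shows that $\Gamma_1(f)\le0$ a.e. near $K$. In this case $\tilde f=f$ satisfies (16) with $\varepsilon=Cn^{-2}$, and we are done. So assume $\omega_0(\delta)\ge c\delta$.

*Step 2: Widening the band.* Let $\delta=L/n$, with $L\ge1$ to be fixed below, and write $\omega=\omega_0(\delta)$ and $P=V\cap\{\sigma>0\}$. Let $Z$ be the set of endpoints of those gaps of $K$ that meet $P$ and are longer than $2\delta$. All but a bounded number of these gaps lie in $P$, so $\#Z\le C\omega/\delta$. Define

$$\psi=\eta\Bigl(1+\frac{\operatorname{dist}(\cdot,Z)}\delta\Bigr)^{-2},\qquad \rho=(1+\psi)\,\kappa\,1_{P\cap K_\delta},\qquad f_\rho=e^{-h_\rho A}\cdot F .$$

Then $\rho$ is admissible and $\|\rho-\kappa1_E\|_{L^1}\le C\omega$. By (9) and (11), a.e. on $V$,

$$q_0(\xi_\rho)=-\Lambda(\rho)Q\le0,\qquad q_\kappa(\xi_\rho)=\Lambda(\kappa-\rho)Q .$$

Hence $|f_\rho|\le g$ on $V$, the second component of $\xi_\rho$ is comparable in modulus to $|\xi_\rho|$, and

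$$\Gamma_1(f_\rho)\le\begin{cases}-c\psi W&\text{on }V\cap K_\delta,\\ CW&\text{on }P\setminus K_\delta,\\ 0&\text{elsewhere on }V.\end{cases}\tag{17}$$

*Step 3: Extension to the disk.* We first exclude poles of $f_\rho$ near $V$. Let $z=(1-t)a$ with $a\in V$, and let $x=e^{-h_\rho(z)A(a)}\Phi(a)$. With the forms taken at $a$,

$$q_0(x)=-\Lambda(\operatorname{Re}h_\rho(z))\,Q(a),$$

and $0\le\operatorname{Re}h_\rho(z)\le3\kappa(a)/2$ for small $t$. If $Q(a)\ge0$, then $q_0(x)\le0$. If $Q(a)<0$, then $|Q(a)|\le C\operatorname{dist}(a,P)$ and $\operatorname{Re}h_\rho(z)\le Ct/\operatorname{dist}(a,P)$, so $q_0(x)\le Ct$. In both cases (12) gives

$$q_0(x)\le Ct^{1/2}|x|^2,\qquad |x-\xi_\rho(z)|\le Ct^{1/2}|x|.$$

After decreasing $t_0$, we conclude that $|f_\rho|\le2\max g$ on $\Omega=\{(1-t)a:a\in V^\circ,\ 0<t<t_0\}$.

Fix a smooth function $\chi$ on $\mathbb C$ that equals $1$ near $K\cap V$ and whose support meets $\overline{\mathbb D}$ only in $\Omega\cup V^\circ$. Where $\chi\ne1$ we have $|h_\rho-h|\le C\omega$ for large $n$. Since $f_\rho=e^{-(h_\rho-h)A}\cdot f$, it follows that $|f_\rho-f|\le C\omega$ on that part of $\Omega$.

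Let $T$ be the planar Cauchy transform solving $\bar\partial T=1_{\mathbb D}(f_\rho-f)\bar\partial\chi$. Then $\|T\|_\infty\le C\omega$, and

$$\tilde f=f+\chi(f_\rho-f)-T\in H^\infty(\mathbb D).$$

On the circle, $\tilde f=f_\rho+O(\omega)$ on $V$ and $\tilde f=f+O(\omega)$ off $V$. In particular, $|\tilde f|\le g+C\omega$.

*Step 4: Using the margin.* Let $a\in K\cap V$. We may assume that $I(a,t_0)\subset V$. Put

$$D=1+\frac{\operatorname{dist}(a,Z)}{\delta},\qquad W_a=n\int_{I(a,1/n)}W.$$

On $I(a,1/n)\subset K_\delta$ we have $\psi\ge cD^{-2}$. An arc from $a$ to a point of $P\setminus K_\delta$ passes through $Z$ and then continues for more than $\delta$, so its length is at least $D\delta=LD/n$. We use (17), and sum over dyadic arcs with (15). The contribution of $I(a,t_0)$ to $\mathcal J_n*\Gamma_1(\tilde f)(a)$ is then at most

$$\bigl(-cD^{-2}+C(LD)^{-3}\bigr)W_a+C\omega .$$

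The constants do not depend on $L$, so we can fix $L$ to make the bracket negative. The rest of the circle contributes $O(n^{-2})$.

In a fixed neighborhood of $K\setminus V$ we have $\Gamma_1(f)=0$ a.e., and hence $\Gamma_1(\tilde f)=O(\omega)$. Thus (16) holds with $\varepsilon=C(\omega+n^{-2})$. By concavity, $\omega\le L\,\omega_0(1/n)$. □

For (b) we need a Bernstein inequality that improves where the gain constraint is nearly active.

**Lemma 9.** *Let $\deg p\le n$, $|p|\le g$ on $\partial\mathbb D$, and $r=1-1/n$. For every $\zeta\in\partial\mathbb D$,*

$$\max_{I(\zeta,1/n)}|p'|\le C_1n\bigl(g(\zeta)-|p(r\zeta)|\bigr)+C_2 ,$$

*where $C_1$ and $C_2$ depend only on $g$.*

*Proof.* After multiplying $p$ by a unimodular constant, we have $p(r\zeta)\ge0$. Let $u=g-\operatorname{Re}p\ge0$ and $d_n(z)=z(1+z+\dots+z^{n-1})^2$. Then $zp'=2\,d_n*\operatorname{Re}p=2\,d_n*g-2\,d_n*u$.

Since $g\in C^2$, we have $\sum|j||\hat g(j)|<\infty$. Hence $d_n*g=O(1)$ and $P_r*g=g+O(1/n)$, where $P_r$ is the Poisson kernel. Moreover, $|d_n(e^{i\theta})|\le CnP_r(\theta-\theta')$ for $|\theta'|\le1/n$. So on $I(\zeta,1/n)$,

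$$|d_n*u|\le Cn\,(P_r*u)(\zeta)=Cn\bigl(g(\zeta)-p(r\zeta)+O(1/n)\bigr).\qquad\square$$

*Proof of Theorem 7(b).* Let $p$ attain $\tau_n$, and put $\varepsilon=\tau_n-\tau$ and $R=l(p-f)\in H^1_0$. On $K$, the point $\phi+(\tau/\tau_n)(p-\phi)$ belongs to $S(\zeta)$ and lies within $\varepsilon$ of $p$. Off $K$, $p$ itself belongs to $S(\zeta)$. By (1), $\operatorname{Re}R\le\varepsilon|l|$. As $R$ has mean zero, $\|\operatorname{Re}R\|_{L^1}\le C\varepsilon$. The Herglotz formula and Kolmogorov's weak type inequality [6, Chapter III] give

$$|R(z)|\le\frac{C\varepsilon}{1-|z|},\qquad \operatorname{meas}\{\zeta:|R(r\zeta)|>\lambda\}\le\frac{C\varepsilon}\lambda\quad(0<r\le1).\tag{18}$$

We may assume that $\omega_\vartheta(\delta)\ge c\delta$. Let $r=1-1/n$, and for $0<t\le1$ let $Y_t=(K_{t/n}\setminus K)\cap\{\sigma>\vartheta\}$. The constants below do not depend on $t$.

*Step 1: A pointwise consequence.* On $Y_1$ we have $g|l|\Gamma_1(f)=Q\ge c$. So there is a constant $\lambda>0$ with $|l|(|f-\phi|-\tau)\ge3\lambda$ a.e. on $Y_1$. Discard the points $\zeta$ at which one of $|R(\zeta)|$, $|R(r\zeta)|$ and $\varepsilon|l(\zeta)|$ exceeds $\lambda$. They form a set of measure at most $C\varepsilon$. At almost every remaining $\zeta\in Y_t$,

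$$|l(\zeta)|\bigl(|p(\zeta)-\phi(\zeta)|-\tau_n\bigr)\ge\lambda.\tag{19}$$

By (9), (11) and (12), $|q_0(\xi(r\zeta))|\le C$, with the form taken at $\zeta$. Thus $g(\zeta)-|f(r\zeta)|\le C/|l(r\zeta)|$. Since $|R(r\zeta)|\le\lambda$, the same bound holds with $p$ in place of $f$. Lemma 9 and $|l(r\zeta)|\le Cn$ show that $p-\phi$ has Lipschitz constant at most $Cn/|l(r\zeta)|$ on $I(\zeta,1/n)$.

There is a point of $K$ within $t/n$ of $\zeta$, and at that point $|p-\phi|\le\tau_n$. So (19) forces $|l(\zeta)|/|l(r\zeta)|\ge c/t$. Near $V$, $|l|$ is comparable to $|\xi|^2$, because $B$ continues analytically. By (13),

$$\exp\bigl(2\mu(\zeta)|\operatorname{Im}(h(\zeta)-h(r\zeta))|\bigr)\ge c\,t^{-2}.\tag{20}$$

*Step 2: Few points satisfy (20).* Divide the circle into $n$ equal arcs. Let $I$ be one that meets $Y_1$, and let $3I$ be the concentric arc of triple length. For large $n$ we have $3I\subset V$ and $\sigma>0$ on $3I$. Put $v=h_{\kappa1_{3I\setminus K}}$.

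The density of $h+v$ is bounded and equals the smooth function $\kappa$ a.e. on $3I$. For $\zeta\in I$, subtract the constant $\kappa(\zeta)$ from this density and use

$$\Bigl|\frac{\zeta'+\zeta}{\zeta'-\zeta}-\frac{\zeta'+r\zeta}{\zeta'-r\zeta}\Bigr|=\frac{2(1-r)}{|\zeta'-\zeta||\zeta'-r\zeta|}.$$

This gives $(h+v)(\zeta)-(h+v)(r\zeta)=O(1)$. Also $v(r\zeta)=O(1)$, so $h(\zeta)-h(r\zeta)=-v(\zeta)+O(1)$.

Let $\nu=2\max_I\mu$. For small $t$, (20) implies $\cosh(\nu\operatorname{Im}v(\zeta))-1\ge ct^{-2}$. Lemma 5 at the origin gives

$$\int\bigl(\cosh(\nu\operatorname{Im}v)-1\bigr)\,d\theta\le C\operatorname{meas}(3I\setminus K).$$

So the points of $I$ that satisfy (20) have measure at most $Ct^2\operatorname{meas}(3I\setminus K)$. All but a bounded number of the arcs $3I$ lie in $\{\sigma>\vartheta\}$, whence

$$\sum_I\operatorname{meas}(3I\setminus K)\le3\,\omega_\vartheta(C/n)+C/n\le C\omega_\vartheta(1/n).$$

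Combining both steps with concavity, we obtain

$$t\,\omega_\vartheta(1/n)\le\omega_\vartheta(t/n)=\operatorname{meas}Y_t\le C\varepsilon+Ct^2\omega_\vartheta(1/n).$$

A small fixed $t$ gives (b). □

*Proof of Theorem 7(c).* We keep the notation $p,\varepsilon,R,r$. Suppose that $\varepsilon n^{k+1}\to0$ along a subsequence. Let $a$ be the switching point, and take $w_1,\gamma,\beta$ from Corollary 6. In $\mathbb D$ near $a$, $|l|=|Q|/|X(f)|$ is comparable to $|z-a|^{k-\beta}$. By (18),

$$|p(z)-f(z)|\le\frac{C\varepsilon\,|z-a|^{\beta-k}}{1-|z|}.\tag{21}$$

Let $T$ be the Taylor polynomial of $w_1$ at $a$ of degree $k$, and let $z_0=(1-2/n)a$. Since $0<\beta<k+1$, Corollary 6 and (21) give, on $|z|=r$,

$$|p(z)-T(z)|\le C|z-a|^\beta\le Cn^{-\beta}(n|z-z_0|)^{k+1}.$$

Away from $a$ this holds simply because $p$ is bounded. Apply the maximum principle to $(p-T)(r/z)^n(z-z_0)^{-k-1}$ on $|z|\ge r$. It shows that the functions

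$$u\mapsto n^\beta(p-T)\bigl(a(1-u/n)\bigr)$$

are uniformly bounded on $|u|<1$. By Corollary 6 and (21), they converge to $\gamma u^\beta$ for $0<u<1$. Montel's theorem then makes $u^\beta$ analytic at $0$. This is impossible, because $\beta$ is not an integer. □

We write $\asymp$ for equality up to positive constant factors. The next statement follows directly from Theorem 7.

**Corollary 10.** *Suppose that $K\ne\partial\mathbb D$, and let $\ell_1,\ell_2,\dots$ be the lengths of the gaps of $K$. Then*

$$\tau_n-\tau\le C\sum_j\min(\ell_j,1/n).$$

*The two sides have the same order if $\sigma>0$ on $\partial K$, and in particular if $|\phi|+\tau<g$ on $\partial K$.*

*If $K$ is a finite union of arcs and $\sigma>0$ at some endpoint, then $\tau_n-\tau\asymp1/n$. If $\sigma<0$ at all endpoints, or if instead $K=\partial\mathbb D$, then $\tau_n-\tau=O(n^{-2})$.*

**Example 11.** Let $\phi(z)=1/z$ and $g=1$. Then $\tau>0$ for every $K$ of positive measure. By Theorem 1 and its proof, $Q$ has no zeros and is positive somewhere, so $\sigma>0$. Hence $\tau_n-\tau\asymp\sum_j\min(\ell_j,1/n)$ for every closed $K\ne\partial\mathbb D$ of positive measure. Gaps with $\ell_j\asymp j^{-1/d}$, $0<d<1$, give the rate $n^{d-1}$.

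In Example 3 we have $0<\tau\le1$, so $\Delta=\tau^4-4\tau^2<0$. The switching points are simple zeros of $\sigma$, and therefore $\tau_n-\tau\asymp n^{-2}$. So the competition of the two constraints alone destroys geometric convergence, and the term $n^{-2}$ in Theorem 7(a) cannot be improved.

## 5 Concluding Remarks

Theorem 4 identifies the singularities of the solution, but it is not a closed formula, since $\tau$ and the regular function $F$ still have to be computed. The bounds in Theorem 7 need not match if $\sigma$ vanishes somewhere on $\partial K$. They also need not match if $\omega_0$ vanishes near $0$ and there is no simple switching point with $\Delta<0$. We have not determined the exact order in these cases, nor whether $n(\tau_n-\tau)$ converges when $K$ is a finite union of arcs.
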